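# Fair Clustering via Small Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair clustering is often made tractable by cutting the data into small balanced blocks and enforcing fairness inside each block. Fairlets are blocks of size two, and Fair Clustering via Alignment (FCA) uses random blocks of size 1024. We ask how much $K$-means cost is lost by the *best* partition into blocks of size $m$, when it is chosen before the centers. For two groups of equal size and every fixed $K\ge2$, we prove that the worst-case relative loss is $\Theta(1/\log^2 m)$. For general $K$, it is $\min\{1/\log m,\ K/\log^2m\}$ up to a factor $O(\log^2K)$. The upper bound is independent of the sample size and the dimension, and is attained in polynomial time. The lower bound holds in the plane. Hence, for fixed $K$, a loss of $\varepsilon$ requires blocks of size $\exp(\Theta(\varepsilon^{-1/2}))$, although fair coresets have size polynomial in $1/\varepsilon$. We also show that the fairlet method has approximation ratio exactly $2+\sqrt2$.

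## 1 Introduction

A clustering is perfectly fair if every cluster contains the protected groups in the same proportions as the whole dataset (Chierichetti et al., 2017). This constraint ties all assignments together: even for given centers, the assignment is a transport problem on the entire dataset.

Kim et al. (2025) build their algorithm FCA on this transport problem. To reduce its complexity, they split the data at random into blocks of size $m$ and align the two groups separately in each block (their Section 4.3). They select $m=1024$ by experiment, and their guarantees do not cover this step. They also observe that fairlets, which are optimized blocks of the smallest possible size, can lose utility (their Remark 3.2). These two devices suggest a common question.

> *If the blocks are both large and well chosen, how fast does the loss vanish as $m$ grows?*

**Related works for partitioning in fair clustering.** Schmidt et al. (2019) proved that fairlets followed by a $\tau$-approximate $K$-means algorithm give a $(5.5\tau+1)$-approximation. Relaxations over the whole dataset achieve $4\tau+1+\varepsilon$ (Song et al., 2025) and $2\tau+1+\varepsilon$ (Cheng et al., 2026). Work on mini-batch optimal transport studies random batches (Fatras et al., 2020; Jeon, 2026).

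The closest work concerns coresets, which are small weighted sets that preserve a constrained clustering cost for all centers (Cohen-Addad & Li, 2019; Schmidt et al., 2019). Their size can be polynomial in $K/\varepsilon$ (Braverman et al., 2022). A coreset may discard and reweight points, whereas a partition must use every point exactly once. We know of no earlier bound for partitions whose relative loss tends to zero, and of no lower bound for large blocks.

**Our contributions.**

- ⋄ We determine the optimal loss for every fixed $K\ge 2$: it is $\Theta(1/\log^2m)$. We determine its dependence on $K$ up to a factor $O(\log^2K)$.
- ⋄ We give a polynomial-time algorithm that attains the upper bound for all centers simultaneously.
- ⋄ We show that the slow rate is caused by disjointness. If blocks may share points, then size polynomial in $K$, $1/\varepsilon$ and the logarithm of the sample size suffices.
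- ⋄ For fairlets with optimal centers, we replace the ratio $6.5$ of Schmidt et al. by the exact value $2+\sqrt2$.

## 2 Preliminaries

**Notations.** The dataset $\mathcal X$ consists of two multisets $\mathcal X_0,\mathcal X_1\subset\mathbb R^d$, each with $n$ points. A subset is *balanced* if it has equally many points from both groups. Centers are written $\boldsymbol\mu=(\mu_1,\dots,\mu_K)$, where $K\ge2$ and repetitions are allowed. Logarithms have base 2 unless indicated. The letters $c,C$ denote positive absolute constants.

**Clustering objective function.** An assignment $\mathcal A$ gives each point $p$ a probability vector $\mathcal A(p)$ on $[K]$. Its cost is $\sum_{p,k}\mathcal A(p)_k\|p-\mu_k\|^2$. Its *mass vector* on a set lists the $2K$ masses that the two groups in that set send to the centers. It is *fair* on the set if both groups send the same mass to each center.

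For balanced $B$, let $F_{\boldsymbol\mu}(B)$ be the least cost of a fair assignment of $B$, and let $\mathrm{OPT}=\min_{\boldsymbol\mu}F_{\boldsymbol\mu}(\mathcal X)$. The decomposition of Kim et al. (2025, Theorem 3.1) gives

$$F_{\boldsymbol\mu}(B)=\min_{\mathcal M}\sum_{(x,y)\in\mathcal M}\Big(\tfrac12\|x-y\|^2+2\min_k\big\|\tfrac{x+y}2-\mu_k\big\|^2\Big),\tag{1}$$

where $\mathcal M$ ranges over perfect matchings between the two groups in $B$. Probabilistic assignments gain nothing: coupling the groups within each cluster gives a doubly stochastic matrix, to which Birkhoff's theorem applies. In particular, some optimal fair assignment is deterministic.

**Definition of the loss.** The *loss* of a partition $\mathcal B$ of $\mathcal X$ into balanced blocks is the least $\varepsilon\in[0,\infty]$ such that

$$\sum_{B\in\mathcal B}F_{\boldsymbol\mu}(B)\le(1+\varepsilon)F_{\boldsymbol\mu}(\mathcal X)\qquad\text{for all }\boldsymbol\mu .$$

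The left side is the cost of the best block-diagonal alignment. Uniformity in $\boldsymbol\mu$ is what an algorithm needs when it fixes the blocks and then moves the centers.

Let $\Delta(K,m)$ be the supremum, over all $n$, $d$ and $\mathcal X$, of the least loss of a partition whose blocks have at most $m$ points.

## 3 The price of partitioning

We first treat blocks of size two and then blocks of any size. All proofs are in Appendix A.

### 3.1 Case of fairlets: $m=2$

The *fairlet partition* $\mathcal B^\circ$ is a perfect matching between the groups that minimizes $\sum\|x-y\|^2$.

**Theorem 3.1 (Fairlets).** *The loss of $\mathcal B^\circ$ is at most $4$. Moreover,*

$$\min_{\boldsymbol\mu}\sum_{B\in\mathcal B^\circ}F_{\boldsymbol\mu}(B)\le(2+\sqrt2)\,\mathrm{OPT},$$

*and no smaller constant is valid for all $K$ and $d$.*

Thus $2+\sqrt2$ is exactly the largest factor that can be gained over fairlets by optimizing the matching jointly with the centers.

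### 3.2 Case of large blocks

Put $\varphi(K,T)=\min\{1/T,\ K/T^2\}$. The following is our main result.

**Theorem 3.2 (Optimal loss).** *For all $K\ge2$ and $m\ge2$,*

$$c\,\varphi(K,\log m)\ \le\ \Delta(K,m)\ \le\ C\,\varphi(K,\log_K m).$$

*In particular, $\Delta(K,m)=\Theta(1/\log^2m)$ for every fixed $K$.*

*The lower bound holds on a planar dataset with at most $32m$ points. On that dataset it also holds in expectation, for any random partition and suitable fixed centers.*

The dataset for the lower bound has $T\approx\log m$ levels. Each level has twice as many points as the previous one and half its squared radius, so all levels contribute about equally to the cost. Two centers can test whether a block holds the same share of two consecutive levels. Some block holds at least half of the first site and at most a quarter of the last. Its share must drop by about $1/T$ at some level, and that level carries about $1/T$ of the cost.

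**Remark 3.3 (Comparison to random blocks).** Uniformly random blocks have no relative guarantee. Put $n/2$ points of each group at each of two locations, so that $\mathrm{OPT}=0$. The loss is infinite once some block receives unequal numbers from the two groups at one location. For two equal blocks, this has probability $1-O(n^{-1/2})$.

**Remark 3.4 (Dimension one).** The plane is the smallest possible setting for the lower bound. On the line, for given cluster sizes, each group is optimally assigned in sorted order. Hence the sorted matching has loss zero.

## 4 Proposed algorithms

### 4.1 Disjoint blocks by staggered cuts

We start from a *reference clustering*. It consists of a perfect matching $(x_i,y_i)_{i\in[n]}$, anchors $a_1,\dots,a_K\in\mathbb R^d$, and a cluster index $k(i)$ for each pair. The *weight* of pair $i$ is

$$w_i=\|x_i-a_{k(i)}\|^2+\|y_i-a_{k(i)}\|^2 .$$

Write $w(E)$ for the total weight of a set $E$ of pairs, and $R=\sum_iw_i$. We require $R\le C\cdot\mathrm{OPT}$. Theorem 3.1 and a constant-factor $K$-means algorithm (Kanungo et al., 2004) provide this in polynomial time.

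**Dealing.** To *deal* a set $\mathcal P$ of pairs with parameters $(L,s)$, do the following in each reference cluster.

1. List its pairs in $\mathcal P$ by nonincreasing weight.
2. If there are fewer than $2Ls$ pairs, call them all the *head*. Otherwise, the head is the initial segment, of length in $[Ls,2Ls)$, after which the list divides into consecutive *bundles* of exactly $Ls$ pairs.
3. Split each bundle uniformly at random into *hands* $1,\dots,L$ of $s$ pairs each.

**Lemma 4.1 (Hands imitate bundles).** *Let $0<\eta\le1$ and $s\ge K^2/\eta^4$. There is a random variable $Y\ge0$, depending only on the deal and satisfying $\mathbb EY\le28\eta\,w(\mathcal P)$, with the following property. For all centers and all assignments $\mathcal A^1,\dots,\mathcal A^L$ of $\mathcal P$, fair or not, there is an assignment $\mathcal A$ such that:*

1. *on the heads, $\mathcal A$ is the average of the $\mathcal A^t$;*
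2. *its mass vector on hand $t$ of any bundle is $1/L$ times that of $\mathcal A^t$ on the bundle;*
3. *$\mathrm{cost}(\mathcal A)\le\frac{1+2\eta}L\sum_t\mathrm{cost}(\mathcal A^t)+Y$.*

Sampling around approximate centers is standard for coresets (Chen, 2009; Cohen-Addad & Li, 2019). The bundles follow the linear grouping of Fernandez de la Vega & Lueker (1981).

Dealing alone is insufficient. The heads are indivisible, may carry most of the weight, and may need light pairs to balance their assignments. We therefore first separate heavy pairs from light ones. Fix an integer $T\ge1$, and put

$$\eta=T^{-2},\qquad s=K^2T^8,\qquad M=48K^3 .$$

**Phase 1: Forming layers.** Deal all pairs with parameters $(T,s)$. In each nonempty reference cluster, give the head number $1$ and the bundles numbers $2,3,\dots$. *Layer* $h\ge0$ consists of the parts, from all clusters, with numbers in $[M^h,M^{h+1})$. Let $W_h$ be its weight, and let $l_k$ be the last layer that meets cluster $k$. Define

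$$\widetilde W_h=W_h+\frac RK\,\#\{k:l_k=h\}.$$

Call a layer $j\ge0$, possibly empty, *light* if $\sum_h2^{-|j-h|}\widetilde W_h\le R/T$. These sums total at most $6R$, so at most $6T$ layers are not light. List the light layers as $j_1<j_2<\cdots$.

**Phase 2: Staggering the cuts.** For $t\in[T]$, *shift* $t$ cuts the sequence of layers just after $j_t,j_{t+T},j_{t+2T},\dots$. This produces *bands* $1,2,\dots$. Let $G_b$ consist, for every $t$, of hand $t$ of each bundle in band $b$ of shift $t$. Add all heads to $G_1$.

The sets $G_b$ partition the pairs. Since $i-1\le j_i\le i-1+6T$,

$$G_b\text{ meets only layers }h\text{ with }(b-2)T\le h<(b+6)T.\tag{2}$$

This adapts the shifting technique of Hochbaum & Maass (1985). The best shift depends on the unknown centers, so we use all shifts at once, each on its own hands.

**Phase 3: Forming blocks.** Output $G_1$ and $G_2$ as blocks. For $b\ge3$, deal $G_b$ afresh with parameters $(M^{(b-3)T},s)$. Each pair in a new head becomes a block. For each $t$, the union of the new hands numbered $t$ becomes a block.

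**Theorem 4.2 (Guarantee of the algorithm).** *Every block has at most $K^{100T}$ points. With probability at least $0.9$, the loss is at most $C\varphi(K,T)$.*

The term $K/T^2$ arises as follows. Each cut is used by a $1/T$ share of the data and lies in a layer of weight at most $R/T$. Any given centers interact substantially with only $O(K)$ layers.

### 4.2 Blocks that share points

Since FCA permits probabilistic assignments, we may also let a point divide its unit mass among several blocks. The definitions of $F_{\boldsymbol\mu}$ and of the loss extend directly to such weighted blocks.

**Proposition 4.3 (Sharing).** *Let $n\ge2$ and $0<\varepsilon\le1$. In polynomial time one can find weighted balanced blocks, each containing $O(K^3\varepsilon^{-4}\log^5n)$ points, whose loss is at most $\varepsilon$ with probability at least $0.9$. Their sizes sum to at most $2|\mathcal X|$.*

For example, take $K=2$ and $\varepsilon=\log^{-3}n$. Shared blocks of polylogarithmic size always suffice, while disjoint blocks can require $\Omega(n)$ points by Theorem 3.2.

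## 5 Conclusion and discussion

Perfect fairness can be enforced in blocks whose size does not depend on $n$ or $d$, with arbitrarily small relative loss for all centers. For fixed $K$, the optimal loss is of order $1/\log^2m$.

These are worst-case results with unoptimized constants. They do not conflict with the good performance of random blocks that Kim et al. report on benchmarks. A gap of at most $O(\log^2K)$ remains in the dependence on $K$, and we have not treated unequal group sizes or non-perfect fairness.

## A Proofs of the theorems

We write $\lesssim$ and $\asymp$ for bounds up to absolute constants.

### A.1 Proof of Theorem 3.1

Let $(x_i,y_i)$ be the fairlets, $z_i$ their midpoints, and $U=\frac12\sum_i\|x_i-y_i\|^2$. Their cost at $\boldsymbol\mu$ is $U+2\sum_i\min_k\|z_i-\mu_k\|^2$.

*Loss.* Put $F=F_{\boldsymbol\mu}(\mathcal X)$. By (1), $U\le F$. Moving every point to its midpoint has total squared displacement $U$. By Minkowski's inequality, the cost is at most $U+(\sqrt F+\sqrt U)^2\le5F$.

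*Upper bound.* Take an optimal deterministic fair clustering. Suppose that cluster $k$ has $q_k$ points of each group, with group means $b_k^0$ and $b_k^1$. Let $V_g$ be the total squared distance from the points of group $g$ to their group means, and let $V=V_0+V_1$. Then

$$\mathrm{OPT}=V+\tfrac12\sum_kq_k\|b_k^0-b_k^1\|^2 .$$

Matching uniformly at random within each cluster shows that $U\le\mathrm{OPT}-V/2$.

Assume $V_0\le V/2$, and use the means $b_k^0$ as centers. (Böhm et al. (2020) also take centers from a single group.) Since $2\sum_i\|z_i-x_i\|^2=U$, the cost is at most

$$U+(\sqrt V+\sqrt U)^2\le2\,\mathrm{OPT}+2\sqrt{V(\mathrm{OPT}-V/2)}\le(2+\sqrt2)\,\mathrm{OPT}.$$

*Tightness.* Take a cube of even dimension $d$ and side $\Lambda=2+u$, where $0<u<\sqrt2$. Orient its $n=d2^{d-1}$ edges so that each vertex has equal in-degree and out-degree. On each edge, put a group-0 point at distance $1$ from the tail and a group-1 point at distance $1$ from the head. With $K=2^d$, centers at the vertices give $\mathrm{OPT}\le2n$.

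Points on different edges are at distance at least $\sqrt2>u$, so the fairlets are the pairs on a common edge. Their midpoints have pairwise squared distances at least $\Lambda^2/2$. Hence any $q$ midpoints have total squared distance at least $(q-1)\Lambda^2/4$ to any center. The fairlet cost is therefore at least $nu^2/2+(n-K)\Lambda^2/2$. Divided by $2n$, this tends to $2+\sqrt2$ as $d\to\infty$ and $u\to\sqrt2$. ∎

### A.2 Proof of Theorem 3.2

For the upper bound, apply Theorem 4.2 with $T=\lfloor\frac1{100}\log_Km\rfloor$ if this is positive. Otherwise, apply Theorem 3.1. We now prove the lower bound.

**The dataset.** Let $T=\lceil\log(2m)\rceil$, $\theta=2^{-1/2}$ and $\kappa=1/50$. Define sites

$$z_t^0=\theta^t(1,0)\quad(0\le t\le T),\qquad z_t^\pm=\theta^{t+1}(1,\pm1)\quad(0\le t<T).$$

At each site $z$ of level $t$, put $2^t$ *outer* points at $(1+\kappa)z$ and $2^t$ *inner* points at $(1-\kappa)z$. At $z_t^0$, the outer points are in group 0 and the inner points in group 1. At $z_t^\pm$, the groups are reversed.

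There are at most $8\cdot2^T\le32m$ points, and $\sum_p\|p\|^2\le9T$. The groups share no location, so $F_{\boldsymbol\mu}(\mathcal X)>0$ for all centers.

**The tests.** A *test* at level $t<T$ is a set $H=\{p\in\mathcal X:f(p)>b\}$. Here $b\in\{1-2\kappa,1,1+2\kappa\}$ and $f(p)=\theta^{-t}\langle v,p\rangle$, with $v$ from the following table.

| $v$ | $f(z^0_{t+j})$ | $f(z^+_{t+j})$ | $f(z^-_{t+j})$ | sites with $f=1$ |
|---|---|---|---|---|
| $(1,\sqrt2-1)$ | $\theta^j$ | $\theta^j$ | $(\sqrt2-1)\theta^j$ | $z_t^0,\ z_t^+$ |
| $(1,1-\sqrt2)$ | $\theta^j$ | $(\sqrt2-1)\theta^j$ | $\theta^j$ | $z_t^0,\ z_t^-$ |
| $(\sqrt2,0)$ | $\theta^{j-1}$ | $\theta^j$ | $\theta^j$ | $z_{t+1}^0,\ z_t^+,\ z_t^-$ |

At all other sites, $|f-1|\ge0.17$. Hence $|f(p)-b|\ge\kappa$ for every data point. A test separates the outer from the inner points of a site only if $b=1$ and the site is in the last column. Counting these outer points shows that every test is balanced.

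**Some block fails the tests.** Consider any partition into balanced blocks of size at most $m$. Let $B$ be a block with a point at $z_0^0$, and let $\beta_t^0,\beta_t^\pm$ count its points at the sites. Let $I(H)$ be the number of group-0 points minus the number of group-1 points in $B\cap H$. Let $e_t$ be the maximum of $|I(H)|$ over the nine tests at level $t$.

Fix $t$ and $v$, and index the three tests by $b$. For the three rows of the table, $2I(H_1)-I(H_{1-2\kappa})-I(H_{1+2\kappa})$ equals, respectively,

$$\beta_t^0-\beta_t^+,\qquad\beta_t^0-\beta_t^-,\qquad\beta_{t+1}^0-\beta_t^+-\beta_t^- .$$

Each has absolute value at most $4e_t$, so $|\beta_{t+1}^0-2\beta_t^0|\le12e_t$. Since $\beta_0^0\ge1$ and $\beta_T^0\le m$, telescoping gives

$$\frac12\le\beta_0^0-2^{-T}\beta_T^0\le6\sum_{t<T}2^{-t}e_t.\tag{3}$$

**Centers that perform the tests.** Associate with a test the center $\mu=2b\theta^tv/\|v\|^2$. Then

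$$\psi(p):=\|p\|^2-\|p-\mu\|^2=\frac{4b}{\|v\|^2}\,2^{-t}\,(f(p)-b).$$

On the data, $f(p)\asymp\theta^{-t}\|p\|$ and $|f(p)-b|\asymp1+f(p)$. Thus $|\psi(p)|\asymp\theta^t(\theta^t+\|p\|)$. Consequently there is an absolute integer $D$ with this property: if $H'$ is a test at level $t'\ge t+D$, then $H\subseteq H'$ and $|\psi'|\le|\psi|/2$ on the data.

Take tests $H^1,\dots,H^r$, with $r\le K-1$, at increasing levels $t_1,\dots,t_r$ that are at least $D$ apart. Use their centers together with $\mu_{r+1}=0$, and put $\psi_{r+1}=0$. The difference

$$\|p-\mu_{i+1}\|^2-\|p-\mu_i\|^2=\psi_i(p)-\psi_{i+1}(p)$$

is positive exactly when $p\in H^i$, and has absolute value at least $c2^{-t_i}$.

The tests are nested, so the nearest center to $p$ has index at most $i$ exactly when $p\in H^i$. They are balanced, so the nearest-center assignment is fair on $\mathcal X$. Its cost is therefore $F_{\boldsymbol\mu}(\mathcal X)$, which is at most $9T$.

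In a deterministic fair assignment of $B$, the points sent to the first $i$ centers form a balanced set. This set differs from $B\cap H^i$ in at least $|I(H^i)|$ points. The excess cost of a point over its nearest center is the sum of $|\psi_i(p)-\psi_{i+1}(p)|$ over the indices $i$ at which it differs. All other blocks have nonnegative excess. Hence

$$\sum_{B'\in\mathcal B}F_{\boldsymbol\mu}(B')-F_{\boldsymbol\mu}(\mathcal X)\ge c\sum_{i\le r}2^{-t_i}|I(H^i)|.\tag{4}$$

Divide the $9T$ tests, independently of the partition, into $O(1+T/K)$ families of the above kind. By (3) and (4), their excesses sum to at least a positive constant for every partition. So, for any random partition, one fixed family has expected excess at least $c\min\{1,K/T\}$. Dividing by $F_{\boldsymbol\mu}(\mathcal X)\le9T$ completes the proof. ∎

### A.3 Proof of Lemma 4.1

Let $r_\beta^2$ be the largest weight in a bundle $\beta$. The $Ls$ pairs just before $\beta$ in its list have weight at least $r_\beta^2$ each. Hence

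$$\sum_\beta Ls\,r_\beta^2\le w(\mathcal P).\tag{5}$$

Fix a bundle, a group and an index $t$, and translate the anchor to $0$. Let $P$ and $S$ be the points of that group in the bundle and in hand $t$. Their norms are at most $r=r_\beta$. We may assume $r>0$, since otherwise all these points coincide. Writing $\mathbb E_P,\mathbb E_S$ for averages, define

$$\xi=\sup_{\|v_k\|\le1,\ b_k\in\mathbb R}(\mathbb E_P-\mathbb E_S)\max_{k\le K}\big(\langle x,v_k\rangle-b_k\big)\ \ge0 .$$

**Bounding $\xi$.** We claim that $\mathbb E\xi\le6Kr/\sqrt s\le6\eta^2r$. Subtracting $\min_kb_k$ and clipping at $2r$, we may restrict to $b_k\in[0,2r]$.

As in Hoeffding (1963), we may replace $S$ by $s$ independent samples. Indeed, extend the distinct sampled elements at random to an $s$-set. Given this set, the empirical measure of the sample has uniform mean on it, and Jensen's inequality applies.

The class of affine functions above has Rademacher complexity at most $3r/\sqrt s$. Taking maxima of $K$ functions multiplies the complexity by at most $K$, and the expected supremum is at most twice the complexity (Mohri et al., 2018, Lemma 9.1 and the proof of Theorem 3.3). This proves the claim.

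**Assigning the hand.** Let $\nu$ be the distribution on $[K]$ induced by $\mathcal A^t$ on $P$, and let $\bar c$ be its average cost on $P$. Put $Q=\sum_k\nu_k\|\mu_k\|^2$, so that $Q\le2\bar c+2r^2$.

Let $\Phi_P(v)$ be the maximum expectation of $\langle x,v_k\rangle$ over couplings of a uniform $x\in P$ with $k\sim\nu$. The least average cost of assigning $P$ with distribution $\nu$ is $\mathbb E_P\|x\|^2+Q-2\Phi_P(\boldsymbol\mu)$, and likewise for $S$. By linear programming duality,

$$\Phi_P(v)=\min_b\Big\{\mathbb E_P\max_k(\langle x,v_k\rangle-b_k)+\sum_k\nu_kb_k\Big\}.$$

Let $v_k$ be the projection of $\mu_k$ onto the ball of radius $r/\eta$. The dual formula gives $\Phi_P(v)-\Phi_S(v)\le r\xi/\eta$. Also $\|\mu_k-v_k\|\le\eta\|\mu_k\|^2/(4r)$, so the projection changes each $\Phi$ by at most $\eta Q/4$. Thus $S$ has an assignment with distribution $\nu$ and average cost at most

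$$(1+2\eta)\bar c+(\mathbb E_S-\mathbb E_P)\|x\|^2+2\eta r^2+2r\xi/\eta .$$

Multiply by $s$ and sum over hands, groups and bundles. The second terms cancel within each bundle. Let $Y$ be the total of the last two terms. It depends only on the deal, and (5) gives $\mathbb EY\le28\eta\,w(\mathcal P)$. On the heads, use the average assignment. ∎

### A.4 Proof of Theorem 4.2

Fix arbitrary centers and put $F=F_{\boldsymbol\mu}(\mathcal X)$, so that $R\lesssim F$. Let $n_k$ be the number of pairs in reference cluster $k$. Empty reference clusters are ignored.

**Step 1: Labels and cycles.** Fix an optimal deterministic fair assignment. Give pair $i$ the *label* $(u,v)$ if $x_i$ goes to $\mu_u$ and $y_i$ goes to $\mu_v$. View labels as arcs on $[K]$. Fairness says that in-degrees equal out-degrees. The pairs therefore decompose into directed cycles of length at most $K$, where loops count as cycles.

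In reference cluster $k$, the *length* of a label $(u,v)$ is

$$\ell=\big(\|\mu_u-a_k\|^2+\|\mu_v-a_k\|^2\big)^{1/2}.$$

The least length $\sigma_k$ is attained by a loop, which we call the *home loop*. Expanding the squares shows that a label of length $\ell$ on pair $i$ satisfies

$$|\mathrm{cost}-w_i-\ell^2|\le2\sqrt{w_i}\,\ell.\tag{6}$$

Let $\ell_i$ be the length of the optimal label of pair $i$. Since $\ell_i^2\le2w_i+2\,\mathrm{cost}_i$,

$$\sum_kn_k\sigma_k^2\le\sum_i\ell_i^2\le2R+2F\lesssim F.\tag{7}$$

Replacing a cycle $Z$ by home loops preserves fairness, so it cannot reduce the cost. The home loop of pair $i$ costs at most $2w_i+2\sigma_{k(i)}^2$. Hence

$$\sum_{i\in Z}\ell_i^2\le6\sum_{i\in Z}\big(w_i+\sigma_{k(i)}^2\big).\tag{8}$$

**Step 2: Estimates for layers.** Put $N_h=TsM^h$ and $\widehat W_h=W_{h-1}+W_h+W_{h+1}$, with $W_{-1}=0$.

A reference cluster has at most $N_{h+1}$ pairs in layers $0,\dots,h$. If it continues beyond layer $h$, it has at least $N_{h+1}/2$ pairs in layer $h$. Thus, if pair $i$ lies in layer $j\ge1$ or later,

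$$w_i\le2W_{j-1}/N_j\qquad\text{and}\qquad n_{k(i)}\ge N_j/2.\tag{9}$$

Let $h\le j$, and let $E$ be a set of at most $N_{h+2}/2$ pairs from layers $j$ and later. Then

$$w(E)\le M^{-\max\{0,\,j-h-2\}}\,\widehat W_j.\tag{10}$$

For $j>h+2$, this follows from (9). Otherwise, consider each cluster separately. Either it ends by layer $j+1$, or its layers $j$ and $j+1$ contain at least $|E|$ pairs, which are at least as heavy as all later ones. In both cases its part of $E$ weighs no more than its part of these two layers.

Let $\mathcal Z_h$ be the set of pairs on the cycles whose earliest layer is $h$, and put $P_h=\sum_{i\in\mathcal Z_h}\ell_i^2$. At most $KN_{h+1}$ cycles meet layers $0,\dots,h$, so

$$|\mathcal Z_0\cup\dots\cup\mathcal Z_h|\le K^2N_{h+1}\le N_{h+2}/2.\tag{11}$$

**Step 3: One shift.** Fix a shift $t$. We construct an assignment $\mathcal A^t$ that is fair on each of its bands.

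Let $j(h)$ be the last layer of the band that contains layer $h$. *Release* each pair of $\mathcal Z_h$ that lies in layer $j(h)$ or later. In particular, all pairs in the last layer of any band are released. Relabel the released pairs as follows.

- If $h=j(h)$, discard the labels of $\mathcal Z_h$. They form whole cycles.
- If $h<j(h)$, transfer the label of each released pair of $\mathcal Z_h$ to a pair of the same reference cluster in layer $j(h)$. Use distinct recipients throughout.
- Give its home loop to every released pair that receives no label.

There are enough recipients in the last layer $j$ of each band. If a cluster does not continue beyond $j$, the pairs concerned already lie in layer $j$. Otherwise it has at least $N_{j+1}/2$ pairs in that layer, which suffices by (11) with $h=j-1$.

Each retained cycle now lies in one band, so $\mathcal A^t$ is fair on every band. The sum of squared lengths has not increased, since transfers preserve lengths and home loops are shortest.

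By (6), the increase in cost is at most the sum of the old and new cross terms. The old labels contribute at most $2\sum\sqrt{w_i}\,\ell_i$, summed over released pairs, and so do the home loops. A label transferred from $i$ to $i'$ contributes at most $2\sqrt{w_{i'}}\,\ell_i$. For each $h$, apply Cauchy–Schwarz and (10) to the released pairs of $\mathcal Z_h$ and to their recipients. As $M\ge16$,

$$\mathrm{cost}(\mathcal A^t)-F\lesssim\sum_h4^{-(j(h)-h)}\sqrt{P_h\widehat W_{j(h)}}.$$

Let $J$ be the set of light layers. Each is used by exactly one shift, so

$$\frac1T\sum_t\mathrm{cost}(\mathcal A^t)-F\lesssim\frac\Sigma T,\qquad\Sigma:=\sum_{j\in J}\sum_{h\le j}4^{-(j-h)}\sqrt{P_h\widehat W_j}.\tag{12}$$

**Step 4: Only $O(K)$ layers matter.** We show that

$$\Sigma\lesssim F\min\{1,K/T\}.\tag{13}$$

If $R=0$, then $\Sigma=0$, so assume $R>0$. The bound $\Sigma\lesssim F$ follows from (7) and $\sqrt{P_h\widehat W_j}\le P_h+\widehat W_j$.

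For the other bound, put $g_h=2^{-\mathrm{dist}(h,J)}\le1$. Then $g_h\le2^{|h-h'|}g_{h'}$, and the definition of light layers gives $g_h\widetilde W_h\le R/T$. Consequently,

$$g_h\widehat W_h\le\frac{5R}T,\qquad g_{l_k}\le\frac KT,\qquad\Sigma\lesssim\sqrt{\frac RT}\,\sum_hg_h\sqrt{P_h}.\tag{14}$$

Define

$$V_h=\widehat W_h+\sum_{k:\,l_k\ge h}\min\{n_k,N_{h+2}\}\,\sigma_k^2 .$$

By (8), (10) and (11), $P_h\le6V_h$.

For $h\ge1$ with $P_h>0$, let $\lambda_h>0$ be the largest distance from $a_{k(i)}$ to a center in the label of $i$, over $i\in\mathcal Z_h$. By (9), each such pair has $w_i+\sigma_{k(i)}^2\le2V_h/N_h$. Hence (8) and (11) give

$$N_h\lambda_h^2\le12KV_h,\qquad P_h\le N_{h+2}\lambda_h^2.\tag{15}$$

Take a minimum spanning tree on the anchors and the centers. Every nonzero distance between these points lies in $[e,2Ke]$, where $e$ is the length of the longest edge on the connecting tree path. We can therefore divide the indices $h$ above into at most $2K$ classes, within which the values $\lambda_h$ differ by a factor at most $2K$.

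If $h^*$ is the largest index in the class of $h$, then (15) and $M=48K^3$ give

$$P_h\le4K^2N_{h+2}\lambda_{h^*}^2\le M^{3-(h^*-h)}V_{h^*}.$$

Thus the terms $g_h\sqrt{P_h}$ of this class with $h\le h^*-3$ sum to $O(g_{h^*}\sqrt{V_{h^*}})$. For the at most three other indices of the class, and for $h=0$, use $P_h\le6V_h$. We obtain a set $\mathcal H$ of at most $6K+1$ indices with

$$\sum_hg_h\sqrt{P_h}\lesssim\sum_{h\in\mathcal H}g_h\sqrt{V_h}\lesssim\Big(K\sum_{h\in\mathcal H}g_hV_h\Big)^{1/2}.\tag{16}$$

For $h<l_k$, (9) gives $N_{h+2}\le2M^{h+2-l_k}n_k$. Summing a geometric series and using (14),

$$\sum_{h\le l_k}g_h\min\{n_k,N_{h+2}\}\lesssim g_{l_k}n_k\le\frac{Kn_k}T .$$

With (7) and (14), this yields $\sum_{h\in\mathcal H}g_hV_h\lesssim KF/T$. Substituting into (16), and then into (14), proves (13).

**Step 5: From bands to blocks.** Apply Lemma 4.1 to the deal of Phase 1 and to $\mathcal A^1,\dots,\mathcal A^T$. The heads lie in the first band of every shift. So the resulting mass vector on $G_b$ is the average, over $t$, of the mass vector of $\mathcal A^t$ on band $b$ of shift $t$. It is therefore fair. Since $\eta\le\varphi(K,T)$, (12) and (13) give

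$$\sum_bF_{\boldsymbol\mu}(G_b)\le\big(1+C\varphi(K,T)\big)F+Y_0,\qquad\mathbb EY_0\le28\eta R.\tag{17}$$

Now fix $b\ge3$, and put $j=(b-2)T$ and $L=M^{(b-3)T}$. Decompose an optimal deterministic fair assignment of $G_b$ into cycles. The cycles through the heads of Phase 3 contain at most $2K^2Ls$ pairs. By (2) and (9), these pairs have total weight at most

$$\frac{4K^2Ls}{N_j}\,W_{j-1}\le M^{1-T}W_{j-1}\le\eta^2W_{j-1}.$$

Replace these cycles by home loops. By (6), Cauchy–Schwarz and the analogue of (7) for $G_b$, the cost increases by at most

$$4\eta\sqrt{W_{j-1}\big(2w(G_b)+2F_{\boldsymbol\mu}(G_b)\big)}\lesssim\eta\big(W_{j-1}+w(G_b)+F_{\boldsymbol\mu}(G_b)\big).$$

The new assignment is fair on each head pair and on the rest of $G_b$. Apply Lemma 4.1 with all $L$ assignments equal to it. The result is fair on every block, at an extra factor $1+2\eta$ and an additive term $Y_b$.

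Sum over $b$ and use (17), noting that the indices $j-1$ are distinct. This gives

$$\sum_{B\in\mathcal B}F_{\boldsymbol\mu}(B)\le\big(1+C\varphi(K,T)\big)F+Y,\qquad\mathbb EY\lesssim\eta R.$$

The variable $Y$ does not depend on the centers. Markov's inequality and $R\lesssim\mathrm{OPT}$ now give the claimed loss for all centers at once.

Finally, (2) shows that $G_b$ has at most $KN_{(b+6)T}$ pairs. Every block therefore has at most $2KTsM^{9T}=2K^3T^9M^{9T}$ points. Since $M\le K^9$ and $T\le K^T$, this is at most $K^{100T}$. ∎

### A.5 Proof of Proposition 4.3

Let $\eta=c\varepsilon/\log(2n)$, $s=\lceil K^2/\eta^4\rceil$ and $m_0=2Ks\log(2n)$. If $n<2m_0$, use a single block. Otherwise, let $L=2^r$ be the largest power of two not exceeding $n/m_0$. We form $L$ blocks.

At stage $i=0,\dots,r$, deal the remaining pairs with parameters $(L/2^i,s)$. Share each hand equally among $2^i$ blocks, so that each block meets one hand of each bundle. Only the heads remain for the next stage. Share the final heads equally among all blocks.

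Each stage $i\ge1$ produces at most two bundles per reference cluster, and the final heads have fewer than $2s$ pairs each. A block thus contains at most

$$n/L+2Ks(r+1)\le n/L+m_0\le3m_0$$

pairs, and the blocks contain at most $n+Lm_0\le2n$ pairs in total.

For any centers, apply Lemma 4.1 at each stage, with all assignments equal to the restriction of an optimal fair assignment of $\mathcal X$. Each block receives exactly $1/L$ of the total mass vector, and so is fair. Stage $i$ adds at most $2\eta F_{\boldsymbol\mu}(\mathcal X)+Y_i$ to the cost, where $Y_i$ does not depend on the centers and $\mathbb EY_i\le28\eta R$. There are at most $\log(2n)$ stages, so Markov's inequality completes the proof when $c$ is small enough. ∎
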